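# Optimal Rates for Adapting to an Unknown Diagonal Preconditioner in Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

On a box, adaptive gradient methods converge about as fast as a method that is told the best diagonal preconditioner. We show that no algorithm extends this guarantee to all quadratically convex domains, the class on which diagonal preconditioning is known to be minimax optimal. We also determine what can be achieved there. The optimal dimension-free rate is $T^{-4/3}$ instead of $T^{-2}$ for smooth functions, and $T^{-1/4}$ instead of $T^{-1/2}$ for non-smooth functions. With stochastic gradients, the deterministic and statistical costs multiply, and the rate for smooth functions is $T^{-2/5}$.

The lower bounds hold for all randomized algorithms, in polynomial dimension, and for every Hölder exponent. A new algorithm, AdaBox, matches all of them up to powers of $\ln\ln T$.

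## 1 Introduction

The speed of a gradient method depends on how the coordinates are scaled. Suppose that a convex function is $1$-smooth in the norm $\|\cdot\|_{\mathcal B}$, where $\mathcal B=\mathrm{diag}(\beta_1,\dots,\beta_d)$, and that the domain $\mathcal K$ has radius $R$ in this norm. An accelerated method that knows $\mathcal B$ has error $O(R^2/T^2)$ after $T$ gradient evaluations.

Adaptive methods try to do as well without knowing $\mathcal B$. Ene, Nguyen and Vladu (2020) show that, when $\beta_i\ge1$, their AdaACSA algorithm has error
$$O\Big(\frac{R_\infty^2\sum_i\beta_i\ln(2\beta_i)}{T^2}\Big)\tag{1}$$
on any convex domain of $\ell_\infty$ diameter $R_\infty$. On a cube this is $R^2/T^2$ up to the logarithm, so the algorithm effectively learns $\mathcal B$. On other domains, (1) can exceed $R^2/T^2$ by a factor of $d$.

In this paper, we ask how much of this gap can be closed. We focus on *quadratically convex* domains, such as boxes, weighted $\ell_p$ balls with $p\ge2$, and intersections of centered axis-parallel ellipsoids. Even on these domains a polynomial loss is unavoidable, although some acceleration survives.

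| method | non-smooth | smooth |
|---|---|---|
| known $\mathcal B$ (Lan, 2012) | $(R/\epsilon)^2+T_{\rm stat}$ | $(R^2/\epsilon)^{1/2}+T_{\rm stat}$ |
| AdaACSA (Ene et al., 2020) | depends on $d$ | depends on $d$ |
| Frank–Wolfe (Jaggi, 2013; Hazan and Luo, 2016) | none | $R^2/\epsilon+(R^2/\epsilon)\,T_{\rm stat}$ |
| **lower bound (Theorem 3.1) and AdaBox (Theorem 3.3)** | $(R/\epsilon)^4+(R/\epsilon)^2\,T_{\rm stat}$ | $(R^2/\epsilon)^{3/4}+(R^2/\epsilon)^{1/2}\,T_{\rm stat}$ |

*Table 1: Queries needed for error $\epsilon$ on quadratically convex domains, omitting constants and $\ln\ln$ factors. Here $T_{\rm stat}=(\sigma R/\epsilon)^2$, where $\sigma^2$ is the gradient variance in the dual norm. In the non-smooth column, the Lipschitz constant is absorbed into $\mathcal B$.*

**Previous Work.** Per-coordinate adaptive step sizes go back to Duchi et al. (2011) and McMahan and Streeter (2010). The latter compete with the best diagonal regularizer on boxes and on certain norm balls. On general sets, their ratio depends on how well the set is approximated by these. Levy and Duchi (2019) prove that a suitable fixed diagonal scaling is minimax optimal when the domain and the set of gradients are both quadratically convex, a notion due to Donoho et al. (1990). They also note that AdaGrad competes with this scaling on boxes. Joulani et al. (2020) obtain the accelerated rate (1) without the logarithm.

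Other guarantees need extra information or depend on the dimension. Cutkosky (2020) adapts to a growing sequence of norms, provided each gradient is bounded in a norm chosen before it is seen. Kunstner et al. (2023) compete with the best diagonal preconditioner for strongly convex functions, up to a factor $\sqrt{2d}$. The Frank–Wolfe method never uses a norm, and its rates are the best dimension-free guarantees that we know of in our setting.

On the negative side, Carmon and Hinder (2024) prove lower bounds for adapting to an unknown scalar Lipschitz constant and radius. The recent lower bounds of Bojovic et al. (2026) and Ou and Wang (2026) concern AdaGrad itself.

**Our Contributions.** We prove the lower bounds in Table 1 against algorithms that have unlimited computation and know the domain and every scalar parameter. On our smooth deterministic instances, (1) is a factor $T^{2/3}$ worse than the rate for known $\mathcal B$, yet no algorithm improves on it by more than a logarithm.

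We then give a matching algorithm. It runs a per-coordinate adaptive method inside a sequence of boxes, each of which fits in $\frac32\mathcal K$, and it learns the shape of the box from the gradients.

Our results leave a gap of $(\ln\ln T)^{O(1)}$. The lower bounds apply a fortiori to the class of all convex domains, but the upper bounds use quadratic convexity. We do not determine the optimal rate for variational inequalities.

## Roadmap

| | |
|---|---|
| **Section 2** | Definitions and the oracle model. |
| **Section 3** | Statements of the lower bound, the algorithm, and its guarantee. |
| **Section 4** | Construction and analysis of the hard instances. |
| **Section 5** | Analysis of the rule that selects the boxes. |
| **Section 6** | Convergence analysis of AdaBox. |

## 2 Preliminaries

**Notation.** Absolute values, signs, products, powers, minima, positive parts and inequalities of vectors are taken coordinate by coordinate. For a non-negative diagonal matrix $D$, let $\|x\|_D^2=x^\top Dx$. We abbreviate $\|\cdot\|=\|\cdot\|_{\mathcal B}$ and $\|\cdot\|_*=\|\cdot\|_{\mathcal B^{-1}}$. If $f$ is not differentiable, $\nabla f$ is a fixed choice of subgradient. All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

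**Quadratically Convex Domains.** We call a non-empty compact set $\mathcal K\subseteq\mathbb R^d$ quadratically convex if
$$x,y\in\mathcal K,\quad\lambda\in[0,1],\quad z^2\le(1-\lambda)x^2+\lambda y^2\quad\Longrightarrow\quad z\in\mathcal K .$$
Such a set is convex, and it is closed under changing signs and shrinking coordinates.

**Problem Class.** Let $\nu\in[0,1]$. The class $\mathcal P_\nu(\mathcal K,R,\sigma)$ consists of the convex functions $f:\mathbb R^d\to\mathbb R$, with oracles $\widetilde\nabla f$, for which *some* positive diagonal matrix $\mathcal B$ satisfies $\max_{x\in\mathcal K}\|x\|\le R$ and
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{1+\nu}\|y-x\|^{1+\nu}\quad\text{for all }x,y\in\mathbb R^d,\tag{2}$$
$$\mathbb E\big[\widetilde\nabla f(x)\big]=\nabla f(x),\qquad\mathbb E\big\|\widetilde\nabla f(x)-\nabla f(x)\big\|_*^2\le\sigma^2\quad\text{for all }x.$$
The smooth case is $\nu=1$ and the non-smooth case is $\nu=0$. Each oracle call uses fresh randomness.

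An algorithm knows $\mathcal K,\nu,R,\sigma$, but not $\mathcal B$. It adaptively queries points of $\mathcal K$ and outputs a point of $\mathcal K$. Its error is measured against $f(x^*)$, where $x^*\in\arg\min_{\mathcal K}f$. For a target error $\epsilon$, the usual deterministic and statistical costs with known $\mathcal B$ are (Nesterov, 2015; Lan, 2012)
$$T_{\rm det}=\big(R^{1+\nu}/\epsilon\big)^{\frac2{1+3\nu}},\qquad T_{\rm stat}=(\sigma R/\epsilon)^2 .$$

## 3 Lower Bounds and a Matching Adaptive Scheme

### 3.1 Lower Bounds

**Theorem 3.1.** *Let $\nu\in[0,1]$, $\sigma\ge0$ and $R^{1+\nu}\ge C\epsilon$, where $C$ is an absolute constant. There is a quadratically convex domain $\mathcal K$, of dimension polynomial in $T_{\rm det}$ and $\ln(2+T_{\rm stat})$, with the following property. Any randomized algorithm with expected error at most $\epsilon$ on every problem in $\mathcal P_\nu(\mathcal K,R,\sigma)$ needs*
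$$\Omega\Big(T_{\rm det}^{\frac{2+4\nu}{1+3\nu}}+T_{\rm det}\cdot T_{\rm stat}\Big)\tag{3}$$
*queries. For $\sigma=0$, this holds even if the oracle also returns function values.*

The hard functions attain their unconstrained minimum in $\mathcal K$. The difficulty therefore does not come from a non-zero gradient at the optimum.

**Corollary 3.2.** *For every large enough $T$, there are a quadratically convex domain of dimension $T^{O(1)}$ and a finite family of convex functions with the following properties.*

1. *Each function is $1$-smooth for its own $\mathcal B$, with $1\le\beta_i\le T^{O(1)}$ and $R_\infty^2\sum_i\beta_i=\Omega\big(T^{2/3}\max_{x\in\mathcal K}\|x\|^2\big)$.*
2. *Every randomized algorithm making $T$ exact queries has expected error $\Omega(R_\infty^2\sum_i\beta_i/T^2)$ on some function in the family.*

### 3.2 The AdaBox Scheme

Figure 1 shows the algorithm. It has $n$ outer iterations, each of which runs the procedure in Figure 2 for $k$ steps. It makes at most $3nk$ queries. Its other operations are linear optimization over $\mathcal K$ and minimization of separable quadratics over the intersection of $\mathcal K$ with a box.

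> Let $n\ge6$, $k\ge1$, $L=14+\lceil\log_{4/3}(2\log_2n)\rceil$, $\alpha_j=j+L$ and $A_j=\alpha_j(\alpha_j+1)/2$. Throughout, $w_j$ is a non-negative maximizer of $\langle H_j,\cdot\rangle$ over $\mathcal K$.
>
> Let $\bar g_0$ be the average of $k$ oracle answers at $0$. Let $a_0=\alpha_0|\bar g_0|$, $H_0=2a_0$ and $y_0=-\mathrm{sign}(\bar g_0)\,w_0$.
>
> For $j=1,\dots,n$:
> $$(y_j,\bar g_j)=\mathrm{Inner}\big(y_{j-1},\ \alpha_j/A_j,\ \tfrac32w_{j-1}\big),\qquad a_j=\alpha_j|\bar g_j|,$$
> $$\hat a_j=\min\big\{a_j,\sqrt{a_jH_{j-1}}\big\},\qquad e_j=(a_j-H_{j-1})_+,\qquad H_j=H_{j-1}+\hat a_j+e_j/n .$$
> Return $y_n$.

*Figure 1: AdaBox algorithm.*

> Let $X=\{z\in\mathcal K:|z|\le r\}$, $P(z)=(1-\tau)y+\tau z$ and $W_t=t(t+1)/2$. Let $x_0=P(0)$, $g_0=\widetilde\nabla f(x_0)$ and $V_0=0$. Throughout, $D_t$ is diagonal with entries $V_{t,i}/r_i$, or $0$ if $r_i=0$.
>
> For $t=1,\dots,k$:
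> $$z_t\in\arg\min_{z\in X}\Big\{\Big\langle tg_{t-1}+\sum_{s<t}sg_s,\,z\Big\rangle+\tfrac12\|z\|_{D_{t-1}}^2\Big\},\qquad x_t=\frac{W_{t-1}x_{t-1}+tP(z_t)}{W_t},$$
> $$g_t=\widetilde\nabla f(x_t),\qquad V_t=\sqrt{V_{t-1}^2+t^2(g_t-g_{t-1})^2}.$$
> Return $x_k$ and $\bar g=\frac1{W_k}\sum_{t=1}^ktg_t$.

*Figure 2: The procedure $\mathrm{Inner}(y,\tau,r)$.*

The inner procedure is essentially the method of Joulani et al. (2020), which combines optimism (Mohri and Yang, 2016) with iterate averaging (Cutkosky, 2019a). The outer loop has the form of a contracting-point method (Doikov and Nesterov, 2023).

The new ingredient is the rule for the boxes. The vector $H_j$ accumulates the gradient magnitudes, and the next box is a scaled best response to $H_j$. Sudden large entries are damped before they are added, in the spirit of the clipping of Cutkosky (2019b).

**Convergence Guarantees for AdaBox.** The guarantee depends neither on $d$ nor on the range of the $\beta_i$.

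**Theorem 3.3.** *Let $\mathcal K$ be quadratically convex. On every problem in $\mathcal P_\nu(\mathcal K,R,\sigma)$, the output of AdaBox satisfies*
$$\mathbb E\big[f(y_n)-f(x^*)\big]=O\Big(\frac{L^{3(1+\nu)/2}R^{1+\nu}}{n^{(1+3\nu)/2}}+\frac{R^{1+\nu}}{n^\nu k^{(1+3\nu)/2}}+\frac{\sigma R}{\sqrt k}\Big),$$
*where $L=O(\ln\ln n)$. If $R^{1+\nu}\ge C\epsilon$, then for suitable $n$ and $k$ it reaches expected error $\epsilon$ with a number of queries within a factor $O((\ln\ln T_{\rm det})^3)$ of (3).*

With exact gradients, the split between $n$ and $k$ depends only on $\nu$ and the budget $T$. For example, $k\approx T^{1/3}/\ln\ln T$ gives error $O(R^2\ln\ln T/T^{4/3})$ for smooth functions. With noise, the best split also depends on $\sigma$ and $R$.

## 4 Analysis of the Hard Instances

We use a maximum of linear pieces with decreasing offsets (Nemirovski, 1994). We smooth it (Guzmán and Nemirovski, 2015) and choose the pieces at random (Woodworth and Srebro, 2017). The stochastic oracle reveals the next piece only with small probability, as in Arjevani et al. (2023).

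What is new is the geometry. The pieces are grouped into $n$ levels of $k$ pieces. Each piece rewards a set of coordinates and penalizes a random subset of it. The penalized coordinates have large $\beta_i$, but the minimizer vanishes on them. We arrange that the minimizer of any *other* instance meets only $O(1)$ levels' worth of them. A single domain then contains all the minimizers and has small radius for every instance.

### 4.1 The Domain

Fix integers $n,k\ge1$ and $T\ge0$, and let $N=nk$. Fix $q\in(0,1]$ and $\lambda_1,\lambda_2$ such that
$$qT\le N/4,\qquad\lambda_1^{(1+\nu)/2}\ge128\,n^\nu,\qquad\lambda_2^{(1+\nu)/2}\ge256\,N^\nu.\tag{4}$$
Set
$$\gamma=\frac1{16N},\qquad\eta=\frac{\gamma}{8\sqrt{N\lambda_2}},\qquad m=\big\lceil2\eta^{-2}\ln(8N(T+1))\big\rceil,$$
and choose a prime $p\in[nmN,2nmN]$. The coordinates are indexed by $[n]\times[m]\times[2k]\times\mathbb F_p\times\mathbb F_p$, so $d=2Nmp^2$.

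An instance is a tuple $\omega=(\omega_1,\dots,\omega_N)$ of maps $\omega_t:[m]\to[2k]$. The *level* of $t$ is $j(t)=\lceil t/k\rceil$. Let $\varphi_j\in\mathbb F_p[u]$ be the polynomial whose coefficients list, in a fixed order, the values of all $\omega_t$ with $j(t)<j$. Its degree is less than $mN$. Since $p\ge2k$, different lists give different polynomials. Define the *cells*
$$C(j,a,c)=\{(j,a,c,u,\varphi_j(u)):u\in\mathbb F_p\},\qquad j\in[n],\ a\in[m],\ c\in[2k].$$

Let $\mu_j\in\mathbb R^d$ be the uniform probability vector on the union of the cells of level $j$. Let $\zeta_t$ be the uniform probability vector on $\bigcup_aC(j(t),a,\omega_t(a))$, and call these cells *marked*. Note that $\zeta_t$ depends only on $\omega_1,\dots,\omega_t$, and $\mu_{j(t)}$ only on $\omega_1,\dots,\omega_{t-1}$. We add a superscript when the instance matters.

The domain, which is the same for all instances, is
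$$\mathcal K=\Big\{x\in[-1,1]^d:\ \sum_{t=1}^N\langle\zeta_t^\omega,x^2\rangle\le2k\ \text{ for every }\omega\Big\}.$$
It is quadratically convex, because every constraint is linear in $x^2$ with non-negative coefficients. The matrix of instance $\omega$ is
$$\mathcal B=\mathrm{diag}\Big(\lambda_1\sum_j\mu_j+\lambda_2\sum_t\zeta_t\Big)+\frac1dI,\qquad\text{so that}\qquad\max_{x\in\mathcal K}\|x\|^2\le\lambda_1n+2\lambda_2k+1.\tag{5}$$

**Lemma 4.1.** *Let $x^\omega$ be the indicator vector of the union of the unmarked cells of $\omega$. Then $x^\omega\in\mathcal K$, and $\langle\zeta^\omega_t-\mu^\omega_{j(t)},x^\omega\rangle\le-\frac12$ for all $t$.*

*Proof.* For each $j$ and $a$, at most $k$ of the $2k$ cells $C(j,a,\cdot)$ are marked. Thus $\langle\mu_j^\omega,x^\omega\rangle\ge\frac12$, while $\langle\zeta_t^\omega,x^\omega\rangle=0$. This proves the second claim and the constraint indexed by $\omega$.

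Now let $\omega'\ne\omega$, and let $j_0$ be the first level at which they differ. We bound $\langle\zeta_t^{\omega'},x^\omega\rangle$ in three cases.

- If $j(t)<j_0$, then $\zeta_t^{\omega'}=\zeta_t^\omega$ and the term is $0$.
- The $k$ terms with $j(t)=j_0$ are each at most $1$.
- If $j(t)>j_0$, the two polynomials of level $j(t)$ are distinct. They agree on fewer than $mN\le p/n$ points, so the term is at most $1/n$.

The total is at most $k+N/n=2k$. Since $(x^\omega)^2=x^\omega$, the constraint indexed by $\omega'$ holds. ∎

### 4.2 The Functions and the Oracle

Let $h_1=k\gamma=\frac1{16n}$ and $h_2=\frac\gamma2=\frac1{32N}$. Define offsets $o_t=\gamma\big(t+k(j(t)-1)\big)\le\frac18$. For $\pi\in\mathbb R^N$, let $\Pi\in\mathbb R^n$ be the vector of its sums over levels. For $\theta\in\mathbb R^N$, let
$$G(\theta,\pi)=\sum_t\pi_t\big(\tfrac12-o_t+\theta_t\big)-\frac{h_1}2\|\Pi\|_2^2-\frac{h_2}2\|\pi\|_2^2,\qquad F(\theta)=\max_{\pi\ge0,\ \|\pi\|_1\le1}G(\theta,\pi).$$
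Write $\pi(\theta)$ for the unique maximizer. By strong concavity, $\pi(\cdot)$ is $1/h_2$-Lipschitz in the $\ell_2$ norm. The objective is
$$f(x)=F(\theta(x)),\qquad\theta_t(x)=\langle\zeta_t-\mu_{j(t)},x\rangle .$$
It is convex and non-negative, and its gradient is $\nabla f(x)=\sum_t\pi_t(\theta(x))(\zeta_t-\mu_{j(t)})$. By Lemma 4.1, $f(x^\omega)=0$.

**Lemma 4.2.** *The function $f$ satisfies (2).*

*Proof.* Let $\pi$ and $\pi'$ be the maximizers at $x$ and $x+v$. Let $b_1=(\langle\mu_j,v\rangle)_j$ and $b_2=(\langle\zeta_t,v\rangle)_t$. The optimality of $\pi$ gives
$$G(\theta(x),\pi')\le f(x)-\tfrac{h_1}2\|\Pi'-\Pi\|_2^2-\tfrac{h_2}2\|\pi'-\pi\|_2^2 .$$
Therefore
$$f(x+v)-f(x)-\langle\nabla f(x),v\rangle\le\Big(\langle\Pi-\Pi',b_1\rangle-\tfrac{h_1}2\|\Pi'-\Pi\|_2^2\Big)+\Big(\langle\pi'-\pi,b_2\rangle-\tfrac{h_2}2\|\pi'-\pi\|_2^2\Big).$$
For $i=1,2$, the $i$-th bracket is at most
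$$\min\big\{2\|b_i\|_2,\ \|b_i\|_2^2/(2h_i)\big\}\le2h_i^{-\nu}\|b_i\|_2^{1+\nu}.$$
Since the $\mu_j$ and $\zeta_t$ are probability vectors, Jensen's inequality gives $\lambda_i\|b_i\|_2^2\le\|v\|^2$. By (4), each bracket is at most $\frac14\|v\|^{1+\nu}$. ∎

The next lemma shows that the pieces become visible one at a time.

**Lemma 4.3.** *Let $t\in[N]$ and suppose that $|\theta_s|\le\eta$ for all $s\ge t$. Then $F(\theta)\ge\frac14$ and $\pi(\theta)$ is supported on $[t]$. Moreover, $F(\theta)$ and $\pi(\theta)$ do not change if $\theta_{t+1},\dots,\theta_N$ are set to zero.*

*Proof.* Taking $\pi$ to be the $t$-th basis vector gives $F(\theta)\ge\frac12-\frac18-\frac1{128}-\frac1{32}-\frac1{64}>\frac14$. For $s>t$ and any feasible $\pi$,
$$\frac{\partial G}{\partial\pi_t}-\frac{\partial G}{\partial\pi_s}=\underbrace{o_s-o_t-h_1\big(\Pi_{j(t)}-\Pi_{j(s)}\big)}_{(\star)}+(\theta_t-\theta_s)-h_2(\pi_t-\pi_s).$$
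If $j(s)=j(t)$, then $(\star)\ge\gamma$. Otherwise, $(\star)\ge(k+1)\gamma-h_1=\gamma$. The whole expression is thus at least $\gamma-\frac\gamma4-\frac\gamma2>0$. Moving mass from $s$ to $t$ increases $G$, so $\pi_s(\theta)=0$.

The same argument applies after the later entries of $\theta$ are set to zero, and the two objectives agree on vectors supported on $[t]$. ∎

We now define the oracle. Given $x$, let $t(x)$ be the least $t\in[N+1]$ such that $|\theta_s(x)|\le\eta$ for all $s\ge t$. Let $\hat\pi$ be the maximizer obtained after setting $\theta_s(x)$ to zero for all $s\ge t(x)$. With $\chi\sim\mathrm{Bernoulli}(q)$, set
$$\hat g(x)=\sum_{s<t(x)}\hat\pi_s\zeta_s-\sum_s\hat\pi_s\mu_{j(s)},\qquad\widetilde\nabla f(x)=\hat g(x)+\frac\chi q\big(\nabla f(x)-\hat g(x)\big).$$
When $\chi=1$, the oracle may also return $f(x)$.

**Lemma 4.4.** *The oracle is unbiased and has variance at most $9(1-q)/(q\lambda_2)$.*

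*Proof.* The oracle is unbiased by construction, and its variance is $\frac{1-q}q\|\nabla f(x)-\hat g(x)\|_*^2$. This is zero if $t(x)=N+1$.

Otherwise let $\pi=\pi(\theta(x))$. By Lemma 4.3, $\pi$ and $\hat\pi$ are the maximizers for two vectors that differ only in entry $t(x)$, and by at most $\eta$. Hence $\|\pi-\hat\pi\|_1\le\sqrt N\eta/h_2\le\lambda_2^{-1/2}$. By (5), $\|\zeta_s\|_*\le\lambda_2^{-1/2}$ and $\|\mu_j\|_*\le\lambda_1^{-1/2}\le1$. Thus
$$\|\nabla f(x)-\hat g(x)\|_*\le(\|\pi\|_1+\|\hat\pi\|_1)\lambda_2^{-1/2}+\|\pi-\hat\pi\|_1\le3\lambda_2^{-1/2}.\qquad∎$$

### 4.3 Bounding the Progress of an Algorithm

**Lemma 4.5.** *Every randomized algorithm that makes $T$ queries has expected error at least $\frac18$ on some instance.*

*Proof.* Choose $\omega$ uniformly at random. Let $\chi_1,\dots,\chi_T$ be the coins of the oracle, and let $\kappa_i=\chi_1+\dots+\chi_i$, with $\kappa_0=0$. By (4) and Markov's inequality, $\kappa_T<N$ with probability at least $\frac34$. Fix such coins, and fix the random bits of the algorithm.

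Consider a *simulated run* in which the $i$-th query is answered after replacing $\zeta_s$ by $\mu_{j(s)}$ for all $s>\kappa_i$. Let $x_1,\dots,x_T$ be its queries and $x_{T+1}$ its output. (If the algorithm is undefined on a simulated transcript, let it use the point $0$.)

In the $i$-th simulated answer, $\theta_s=0$ for $s>\kappa_i$, so $t(x_i)\le\kappa_i+1$. By Lemma 4.3, the answer involves only the $\zeta_s$ with $s\le\kappa_i$ and the $\mu_{j(s)}$ with $s\le\kappa_i+1$. By induction, $x_i$ is a function of $\omega_1,\dots,\omega_{\kappa_{i-1}}$.

Let $s>\kappa_{i-1}$ and condition on $\omega_1,\dots,\omega_{s-1}$. This fixes $x_i$ and the cells of level $j(s)$. Then $\langle\zeta_s,x_i\rangle$ is an average of $m$ independent variables in $[-1,1]$, and its mean is $\langle\mu_{j(s)},x_i\rangle$. By Hoeffding's inequality and a union bound, with probability at least $1-2N(T+1)e^{-m\eta^2/2}\ge\frac34$,
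$$|\theta_s(x_i)|\le\eta\qquad\text{for all }i\le T+1\text{ and }s>\kappa_{i-1}.\tag{6}$$

Assume (6). At $x_i$, the true and simulated oracles have the same value of $t(x_i)\le\kappa_{i-1}+1$, and hence the same $\hat g(x_i)$. If $\chi_i=1$, then Lemma 4.3 with $t=\kappa_i$ shows that they also have the same gradient and function value. So the true run equals the simulated run.

Lemma 4.3 with $t=\kappa_T+1\le N$ now gives $f(x_{T+1})\ge\frac14$. This happens with probability at least $\frac9{16}$, and $\min_{\mathcal K}f=0$. ∎

*Proof of Theorem 3.1.* Multiplying $f$, the oracle and $\epsilon$ by $c>0$, and $\mathcal B$ by $c^{2/(1+\nu)}$, preserves $T_{\rm det}$ and $T_{\rm stat}$. We may therefore assume that $\epsilon=\frac1{10}$. Let
$$n=\Big\lfloor\big(R^{1+\nu}/1536\big)^{\frac2{1+3\nu}}\Big\rfloor=\Theta(T_{\rm det}),\qquad\lambda_1=\frac{R^2}{3n},\qquad\lambda_2=\frac{R^2}{6k}.$$
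For any $1\le k\le n^{\frac{1+\nu}{1+3\nu}}$, we have
$$\lambda_1^{\frac{1+\nu}2}\ge512\,n^\nu,\qquad\lambda_2^{\frac{1+\nu}2}\ge256\,n^{\frac{1+3\nu}2}k^{-\frac{1+\nu}2}\ge256\,(nk)^\nu .$$
So (4) holds with $T=\lfloor nk/(4q)\rfloor$. By (5), the squared radius is at most $\frac23R^2+1\le R^2$.

By Lemmas 4.2 and 4.4, each of the following choices gives problems in $\mathcal P_\nu(\mathcal K,R,\sigma)$:

- $k=\lfloor n^{\frac{1+\nu}{1+3\nu}}\rfloor$ and $q=1$;
- $k=1$ and $q=\min\{1,54/(\sigma R)^2\}$.

By Lemma 4.5, more than $nk/(4q)$ queries are needed. The two choices give the two terms of (3), and we use the larger. Finally, $\lambda_2\le R^2=O(n^2)$, so $d$ is polynomial in $n$ and $\ln(T+2)$. ∎

*Proof of Corollary 3.2.* Use the first choice with $\nu=1$ and $R^2=1536n^2$, where $n=\Theta(T^{2/3})$ satisfies $n\lfloor\sqrt n\rfloor\ge4T$. Then $R_\infty=2$ and $R^2=\Theta(T^{4/3})$, while $\sum_i\beta_i=\lambda_1n+\lambda_2N+1=\Theta(T^2)$. The error is at least $\frac18$ by Lemma 4.5. Multiplying $f$ and $\mathcal B$ by $d$ makes every $\beta_i$ at least $1$. ∎

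## 5 Analysis of the Box Selection Rule

The box used in iteration $j$ is chosen before $a_j$ is known. We show that it nevertheless contains a point that does almost as well against $a_j$, in total over $j$, as any fixed point of $\mathcal K$.

Let $\Psi(H)=\max_{w\in\mathcal K}\langle H,w\rangle$. We begin with a consequence of quadratic convexity. It plays the role that curvature plays for follow-the-leader in Huang et al. (2017).

**Lemma 5.1.** *For each $j\in[n]$ there is $u_j\in\mathcal K$ such that $0\le u_j\le\frac32w_{j-1}$ and*
$$\Psi(H_{j-1}+\hat a_j)-\Psi(H_{j-1})\le\langle a_j,u_j\rangle .$$

*Proof.* We drop the iteration indices. Let $w'\ge0$ attain $\Psi(H+\hat a)$, and let $u=\min\{w',\frac32w\}\in\mathcal K$. By quadratic convexity and the optimality of $w$, for every $\lambda\in(0,1]$,
$$\frac1\lambda\Big\langle H,\sqrt{(1-\lambda)w^2+\lambda w'^2}-w\Big\rangle\le0 .$$
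Let $\lambda\to0$. A coordinate with $w_i>0$ contributes $H_i\big(w_i'-w_i+\frac{(w_i'-w_i)^2}{2w_i}\big)$ in the limit. A coordinate with $w_i=0$ contributes $H_iw_i'/\sqrt\lambda$, so it must have $H_iw_i'=0$, and hence $\hat a_iw_i'=0$. It follows that
$$\Psi(H+\hat a)-\Psi(H)=\langle\hat a,w'\rangle+\langle H,w'-w\rangle\le\sum_{i:\,w_i>0}\Big(\hat a_iw_i'-H_i\frac{(w_i'-w_i)^2}{2w_i}\Big).$$
The $i$-th term is at most $a_iw_i'$. It is also at most $\frac32a_iw_i$, because $\hat a_iw_i\le a_iw_i$ and
$$\hat a_i(w_i'-w_i)\le\sqrt{a_iH_i}\,|w_i'-w_i|\le\frac{a_iw_i}2+H_i\frac{(w_i'-w_i)^2}{2w_i}.$$
So it is at most $a_iu_i$. ∎

Next we bound the total excess $E=\sum_{j=1}^ne_j$. The bound involves only the changes in the gradients. This matters because the gradient at a constrained optimum can be arbitrarily large.

**Lemma 5.2.** *Let $\widetilde Q^2=\sum_{j=1}^n\alpha_j^2\|\bar g_j-\bar g_{j-1}\|_*^2$. Then $\|E\|_*\le7L^{3/2}\widetilde Q$.*

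*Proof.* We fix a coordinate and omit its index. Let $s_j=\alpha_j|\bar g_j-\bar g_{j-1}|$ and $S=(\sum_js_j^2)^{1/2}$. Since $\mathcal B$ is diagonal, it suffices to show that $\sum_je_j\le7L^{3/2}S$. Let $b=\max\{S,e_1,\dots,e_n\}$. We may assume that $b>0$.

Set $e_0=0$. For $j\ge1$ we have $\hat a_j\ge\min\{a_j,H_{j-1}\}=a_j-e_j$. Hence $H_j\ge2(a_j-e_j)$, and this also holds for $j=0$. Since $\alpha_j/\alpha_{j-1}\le1+\frac1L$,
$$a_j\le\big(1+\tfrac1L\big)a_{j-1}+s_j\le\tfrac34H_{j-1}+\big(1+\tfrac1L\big)e_{j-1}+s_j .$$
Thus, whenever $e_j>0$,
$$e_j+\tfrac14H_{j-1}\le\big(1+\tfrac1L\big)e_{j-1}+s_j.\tag{7}$$
In such an iteration $a_j>H_{j-1}$ and $\hat a_j=\sqrt{a_jH_{j-1}}$. Together with (7), this gives
$$H_{j-1}\le10b,\qquad H_j\ge2H_{j-1},\qquad H_j\ge\sqrt{e_jH_{j-1}}.\tag{8}$$

Call iteration $j\ge1$ *large* if $e_j\ge\max\{b/n,\sqrt{bH_{j-1}}/20\}$. We claim that at most $L$ iterations are large. Consider the non-increasing quantity $\rho_j=b/(400H_j)$.

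- After the first large iteration, $H_j\ge e_j/n\ge b/n^2$, so $\rho_j\le n^2$.
- In each later large iteration, the last inequality in (8) gives $\rho_j\le\rho_{j-1}^{3/4}$. After $L-14$ of them, $\rho_j\le2$, that is, $H_j\ge b/800$.
- After $13$ more, $H_j\ge2^{13}b/800>10b$. By (8), no later iteration is large.

This proves the claim.

Now consider the iterations that are not large. By (8) and $n\ge6$, each has $e_j\le b/6$. Moreover, $H_{j-1}$ at least doubles from one iteration with $e_j>0$ to the next. So these iterations contribute at most $b+\frac{\sqrt{10}}{20}\cdot\frac{b}{1-2^{-1/2}}\le2b$ in total. Hence $\sum_je_j\le(L+2)b$.

It remains to bound $b$. If $b\ne S$, then $b=e_j$ for some large $j$. Unroll (7) back to the last earlier index that is not large, possibly $0$. This takes at most $L$ steps, so
$$b\le\big(1+\tfrac1L\big)^L\big(b/6+\sqrt L\,S\big)\le b/2+3\sqrt L\,S .$$
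In both cases $b\le6\sqrt L\,S$. The lemma follows because $6(L+2)\le7L$. ∎

**Lemma 5.3.** *For every non-negative $u\in\mathcal K$,*
$$\sum_{j=1}^n\langle a_j,u-u_j\rangle\le2\big(\Psi(a_0)-\langle a_0,u\rangle\big)+14L^{3/2}R\widetilde Q .$$

*Proof.* The function $\Psi$ is sublinear, and $\Psi(e_j)\le R\|e_j\|_*\le R\|E\|_*$. Summing Lemma 5.1 therefore gives
$$\sum_{j=1}^n\langle a_j,u_j\rangle\ge\Psi(H_n)-2\Psi(a_0)-R\|E\|_* .$$
Since $H_n\ge2a_0+\sum_{j\ge1}a_j-E$, we also have
$$\Psi(H_n)\ge2\langle a_0,u\rangle+\sum_{j=1}^n\langle a_j,u\rangle-R\|E\|_* .$$
Combine the two inequalities and apply Lemma 5.2. ∎

## 6 Analysis of AdaBox

Following Devolder et al. (2014), we treat all Hölder exponents as approximate smoothness. Call a pair $(M,\delta)$ *admissible* if, for all $x,y\in\mathcal K$,
$$\frac1{2M}\|\nabla f(y)-\nabla f(x)\|_*^2-\delta\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac M2\|y-x\|^2+\delta.\tag{9}$$

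**Lemma 6.1.** *For every $s>0$, the pair $(M,\delta)=(s^{\nu-1},s^{1+\nu})$ is admissible.*

*Proof.* The tangent to the concave function $\rho\mapsto\rho^{(1+\nu)/2}$ at $s^2$ gives $\frac1{1+\nu}t^{1+\nu}\le\frac M2t^2+\delta$ for all $t\ge0$. By (2), the upper bound in (9) holds on all of $\mathbb R^d$.

Let $\psi(y)\ge0$ be the middle expression in (9). Let $g=\nabla f(y)-\nabla f(x)$ and $v=\mathcal B^{-1}g/M$. Then
$$0\le\psi(y-v)\le\psi(y)-\langle g,v\rangle+\tfrac M2\|v\|^2+\delta=\psi(y)-\tfrac1{2M}\|g\|_*^2+\delta.\qquad∎$$

### 6.1 The Inner Procedure

The analysis here is the standard one for optimistic scale-free methods (Orabona and Pál, 2018; Joulani et al., 2020). We include it because we need a guarantee against the averaged linear model.

**Lemma 6.2.** *For every $z\in X$, we have $\sum_{t=1}^kt\langle g_t,z_t-z\rangle\le\frac72\langle r,V_k\rangle$.*

*Proof.* Let $\phi_t(z)=\langle\sum_{s\le t}sg_s,z\rangle+\frac12\|z\|_{D_t}^2$. Since $D_t\succeq D_{t-1}$, the optimality of $z_t$ gives, for all $z\in X$,
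$$\phi_t(z)\ge\phi_{t-1}(z_t)+t\langle g_t,z_t\rangle-\underbrace{\Big(t\langle g_t-g_{t-1},z_t-z\rangle-\tfrac12\|z_t-z\|_{D_{t-1}}^2\Big)}_{(\star)} .$$
Coordinates with $r_i=0$ or $V_{t,i}=0$ contribute nothing to $(\star)$. For any other coordinate, write $z_{t,i}-z_i=r_ic$ with $|c|\le2$, and let $v=t(g_{t,i}-g_{t-1,i})$. Its contribution is $r_i$ times
$$vc-\tfrac12V_{t,i}c^2+\tfrac12(V_{t,i}-V_{t-1,i})c^2\le\frac{v^2}{2V_{t,i}}+2(V_{t,i}-V_{t-1,i})\le3(V_{t,i}-V_{t-1,i}),$$
where we used $v^2=V_{t,i}^2-V_{t-1,i}^2$. By induction, $\phi_k(z)\ge\sum_tt\langle g_t,z_t\rangle-3\langle r,V_k\rangle$. Finally, $\|z\|_{D_k}^2\le\langle r,V_k\rangle$. ∎

For one call of the procedure, let $\ell^{(t)}(x)=f(x_t)+\langle\nabla f(x_t),x-x_t\rangle$, and define
$$\ell=\frac1{W_k}\sum_{t=1}^kt\,\ell^{(t)},\qquad\bar\xi=\bar g-\nabla\ell,\qquad\Gamma=\max_{z\in X}\big(f(x_k)-\ell(P(z))\big).$$

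**Lemma 6.3.** *Let $y\in\mathcal K$, $\tau\in(0,1]$ and $\|r\|\le\frac32R$, and let $(M,\delta)$ be admissible. Then $\mathbb E\|\bar\xi\|_*^2\le2\sigma^2/k$ and*
$$\mathbb E[\Gamma]=O\Big(\frac{M\tau^2R^2}{k^2}+k\delta+\frac{\tau\sigma R}{\sqrt k}\Big).$$

*Proof.* The errors $\xi_t=g_t-\nabla f(x_t)$ are martingale differences, and $\sum_tt^2\le2W_k^2/k$. This gives the first claim.

Let $d_t=\|\nabla f(x_t)-\nabla f(x_{t-1})\|_*$ and $U^2=\sum_{t=1}^kt^2d_t^2$. By the definition of $x_t$ and by (9), for every $z\in X$,
$$\begin{aligned}W_tf(x_t)&=W_{t-1}\ell^{(t)}(x_{t-1})+t\,\ell^{(t)}(P(z_t))\\&\le W_{t-1}\Big(f(x_{t-1})-\frac{d_t^2}{2M}+\delta\Big)+t\,\ell^{(t)}(P(z))+\tau t\langle g_t-\xi_t,z_t-z\rangle .\end{aligned}$$
For $t\ge2$ we have $W_{t-1}\ge t^2/4$. For $t=1$, (9) and $x_1-x_0=\tau z_1$ give $d_1^2\le M^2\tau^2R^2+4M\delta$. Summing over $t$ and applying Lemma 6.2, we obtain
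$$W_k\Gamma\le6\tau R\|V_k\|_*-\frac{U^2}{8M}+M\tau^2R^2+(kW_k+1)\delta+\tau RW_k\|\bar\xi\|_*-\tau\sum_tt\langle\xi_t,z_t\rangle .$$
The last sum has mean zero, since $z_t$ is chosen before $g_t$ is drawn. By the triangle inequality,
$$\|V_k\|_*\le U+\Big(\sum_tt^2\|\xi_t-\xi_{t-1}\|_*^2\Big)^{1/2},$$
and the second term has expectation $O(\sigma W_k/\sqrt k)$. Finally, $6\tau RU-U^2/(8M)\le72M\tau^2R^2$. Take expectations and divide by $W_k$. ∎

### 6.2 The Outer Loop

Let $\ell_j,\bar\xi_j,\Gamma_j,X_j,P_j$ be the objects of the $j$-th call. Since $A_j=A_{j-1}+\alpha_j$, we have $P_j(z)=(A_{j-1}y_{j-1}+\alpha_jz)/A_j$. For $j=0$, let
$$\ell_0(x)=f(0)+\langle\nabla f(0),x\rangle,\qquad\bar\xi_0=\bar g_0-\nabla f(0),\qquad\Gamma_0=f(y_0)-\ell_0(y_0).$$
For all $j\ge0$, we have $\ell_j\le f$ and $\mathbb E\|\bar\xi_j\|_*^2\le2\sigma^2/k$. We also have $f(y_j)-\ell_j(y_j)\le\Gamma_j$, because $y_j\in P_j(X_j)$ for $j\ge1$.

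Write $\Delta_j=f(y_j)-f(x^*)$ and $Q^2=\sum_{j=1}^n\alpha_j^2\|\nabla\ell_j-\nabla\ell_{j-1}\|_*^2$.

**Lemma 6.4.** *For every admissible pair $(M,\delta)$,*
$$A_n\Delta_n\le\underbrace{14L^{3/2}R\widetilde Q-\frac{Q^2}{16M}}_{(\star)}+\underbrace{2\sum_{j=0}^nA_j\Gamma_j}_{(\star\star)}+\underbrace{2R\Big(A_0\|\bar\xi_0\|_*+\sum_{j=1}^n\alpha_j\|\bar\xi_j\|_*\Big)}_{(\diamond)}+2nA_n\delta .$$

*Proof.* Averaging (9) and using Jensen's inequality gives
$$f(x)-\ell_j(x)\ge\frac1{2M}\|\nabla f(x)-\nabla\ell_j\|_*^2-\delta\qquad\text{for }x\in\mathcal K.$$
We apply this to $\ell_j$ and to $\ell_{j-1}$ at $x=y_{j-1}$, and add the results:
$$\frac1{4M}\|\nabla\ell_j-\nabla\ell_{j-1}\|_*^2\le f(y_{j-1})-\ell_j(y_{j-1})+\Gamma_{j-1}+2\delta.\tag{10}$$
Let $v_j=-\mathrm{sign}(\bar g_j)\,u_j$, with $u_j$ from Lemma 5.1. Then $v_j\in X_j$, and
$$\ell_j(v_j)=\ell_j(x^*)+\langle\bar g_j-\bar\xi_j,v_j-x^*\rangle\le f(x^*)+\big\langle|\bar g_j|,|x^*|-u_j\big\rangle+2R\|\bar\xi_j\|_*.\tag{11}$$
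By the definition of $\Gamma_j$, we have $A_jf(y_j)\le A_{j-1}\ell_j(y_{j-1})+\alpha_j\ell_j(v_j)+A_j\Gamma_j$. We substitute (10) and (11), and use $A_{j-1}\ge\alpha_j^2/4$:
$$\begin{aligned}A_j\Delta_j\le{}&A_{j-1}\Delta_{j-1}+\big\langle a_j,|x^*|-u_j\big\rangle-\frac{\alpha_j^2}{16M}\|\nabla\ell_j-\nabla\ell_{j-1}\|_*^2\\&+A_j\Gamma_j+A_{j-1}(\Gamma_{j-1}+2\delta)+2\alpha_jR\|\bar\xi_j\|_* .\end{aligned}$$
Sum over $j$ and apply Lemma 5.3 with $u=|x^*|$.

It remains to bound the initial terms. The choice of $y_0$ gives $0\le\Psi(a_0)-\langle a_0,|x^*|\rangle\le\alpha_0\langle\bar g_0,x^*-y_0\rangle$. Since $2\alpha_0\le A_0$ and $\ell_0(x^*)\le f(x^*)$,
$$A_0\Delta_0+2\big(\Psi(a_0)-\langle a_0,|x^*|\rangle\big)\le A_0\big(\Delta_0+\langle\bar g_0,x^*-y_0\rangle\big)\le A_0\big(\Gamma_0+2R\|\bar\xi_0\|_*\big).\qquad∎$$

*Proof of Theorem 3.3.* Let $(M,\delta)$ and $(M',\delta')$ be admissible. We bound the terms of Lemma 6.4 in turn.

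For $(\star)$, the triangle inequality gives $\widetilde Q\le Q+\alpha_n\big(\sum_j\|\bar\xi_j-\bar\xi_{j-1}\|_*^2\big)^{1/2}$. Maximizing over $Q$, and using $A_n\ge n\alpha_n/2$ and $L^3=O(n)$, we obtain
$$\mathbb E[(\star)]\le784L^3MR^2+14L^{3/2}R\,\alpha_n\sigma\sqrt{8n/k}=O\big(L^3MR^2+A_n\sigma R/\sqrt k\big).$$

For $(\star\star)$, (9) gives $A_0\Gamma_0\le L^2MR^2+A_n\delta$. For $j\ge1$, we apply Lemma 6.3 conditionally on the past, with $(M',\delta')$ and $\tau=\alpha_j/A_j$. Since $\alpha_j^2\le2A_j$ and $A_0+\sum_{j\ge1}\alpha_j=A_n$,
$$\mathbb E[(\star\star)]=O\Big(L^2MR^2+A_n\delta+\frac{nM'R^2}{k^2}+nA_nk\delta'+\frac{A_n\sigma R}{\sqrt k}\Big).$$

Likewise, $\mathbb E[(\diamond)]=O(A_n\sigma R/\sqrt k)$. Dividing by $A_n\ge n^2/2$ gives
$$\mathbb E[\Delta_n]=O\Big(\frac{L^3MR^2}{n^2}+n\delta+\frac{M'R^2}{nk^2}+nk\delta'+\frac{\sigma R}{\sqrt k}\Big).\tag{12}$$
The stated bound follows from Lemma 6.1, with $s=L^{3/2}R/n^{3/2}$ for $(M,\delta)$ and $s=R/(nk^{3/2})$ for $(M',\delta')$.

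For the query complexity, recall that $R^{1+\nu}=\epsilon\,T_{\rm det}^{(1+3\nu)/2}$. Take
$$n=\Theta\big(T_{\rm det}(\ln\ln T_{\rm det})^3\big),\qquad k=\Theta\Big(T_{\rm det}^{\frac{1+\nu}{1+3\nu}}+T_{\rm stat}\Big),$$
with large enough constants. Each of the three error terms is then at most $\epsilon/3$, and $3nk$ is within the claimed factor of (3). ∎

**Remark 6.5.** Ene et al. (2020) assume smoothness only on $\mathcal K$, whereas (2) is global. For twice continuously differentiable $f$, their weaker assumption costs AdaBox at most a logarithm.

To see this, let $\psi$ be the middle expression in (9), and let $v_t=\nabla^2f(x+t(y-x))(y-x)$. Since $0\preceq\nabla^2f\preceq\mathcal B$ on $\mathcal K$, we have $\|v_t\|_*\le2R$ and $\psi\ge\int_0^1(1-t)\|v_t\|_*^2\,dt$. Cauchy–Schwarz on $[0,1-s]$ gives
$$\|\nabla f(y)-\nabla f(x)\|_*\le\sqrt{\psi\ln(1/s)}+2sR .$$
So $(\ln(1/s),4s^2R^2)$ is admissible for $s\le1/e$. Taking $s=(nk)^{-2}$ in (12) recovers the bound for $\nu=1$, up to a factor $O(\ln(nk))$.
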